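# Closed-Form Neural Lyapunov Functions Certify Only Algebraic Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Lyapunov function proves stability only if its defining conditions hold at every state near the attractor. Finite networks can achieve this for exponentially stable equilibria, and diffeomorphic models have recently been applied to limit cycles as well. We ask whether such a certificate can be exact for a limit cycle, and answer the question for polynomial dynamics in every dimension. An exponentially stable limit cycle has a closed-form network certificate if and only if it has a polynomial one, which happens if and only if the cycle is algebraic. This follows from two results. Every isolated invariant set cut out by an analytic network is semialgebraic, and every limit cycle with an arc definable by elementary functions is algebraic. For a non-algebraic cycle, each fixed definable architecture therefore has a positive error floor, even with unbounded weights. Deep diffeomorphic RBF networks are more rigid still: with a circular base function, they certify precisely the circles of the same radius. Finally, we show that neural ODEs can escape the obstruction.

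## 1 INTRODUCTION

Certificate functions reduce a statement about all trajectories of a system to inequalities at individual states. Since they are hard to construct by hand, they are increasingly represented by neural networks. Tesfazgi et al. (2025) use the form $V_b\circ\Phi$, where a base function $V_b$ fixes the topology of the attractor and a deep diffeomorphic RBF network (DD-RBFN) $\Phi$ adapts it to data. They fit such a function to the Van der Pol oscillator and observe good agreement on the samples. Tu (2026) trains a physics-informed network on the same system.

It is natural to expect that a large enough network would satisfy the conditions exactly. For a hyperbolic stable equilibrium this is true: on a compact set, any good $C^1$ approximation of a suitable diffeomorphism gives a valid certificate after a shift (Jongeneel, 2026). The known obstructions for polynomial systems concern unbounded domains, degenerate equilibria or degree bounds (Ahmadi et al., 2011; Ahmadi and El Khadir, 2018; Zhao et al., 2026). A certificate for a limit cycle, however, must vanish along a whole curve, and approximation theorems do not say whether this is possible.

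The closest results come from integrability theory. Odani (1995) proved that the Van der Pol cycle is not algebraic. In the plane, a non-algebraic orbit satisfying an elementary or Liouvillian relation forces a first integral of the same kind (Prelle and Singer, 1983; Singer, 1992), and inverse integrating factors constrain the limit cycles (Giacomini et al., 1996). These tools already address explicit elementary formulas for planar cycles, and we claim no novelty in that special case. They do not apply in higher dimensions. Moreover, a non-algebraic limit cycle can be Liouvillian (Gasull et al., 2007), so the class of admitted formulas matters. Jaoui and Kirby (2025) study solutions defined implicitly by elementary functions, with main theorems for equations that are internal to the constants, such as linear and Riccati equations. Our results need no such hypothesis and use only that the invariant set is isolated.

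**Contribution.** For polynomial systems of any dimension and degree, we prove the following.

1. Every attractor certified by an analytic network is semialgebraic (Theorem 3.2). A DD-RBFN that yields a certificate acts as a translation on each component of the attractor (Theorem 3.4).
2. A limit cycle with an arc defined by elementary functions, even implicitly or piecewise, is algebraic (Theorem 4.2).
3. Networks and polynomials certify the same exponentially stable limit cycles (Theorem 4.4). All other cycles have a positive error floor in each definable architecture (Theorem 4.5).

We then apply these results to generic systems, to the Van der Pol oscillator and to a comparison of diffeomorphism models.

## 2 PRELIMINARIES

**Lyapunov-like functions.** Throughout, we consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\tag{1}$$
with $f$ polynomial. Its local flow is $\varphi_t$, and $\dot V=\nabla V^{\top}f$. A set is *invariant* if it is a union of complete orbits.

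**Definition 2.1.** A *certificate* for a nonempty compact invariant set $A$ is a continuous function $V$ on an open set $U\supset A$ that vanishes on $A$, is positive on $U\setminus A$, and strictly decreases along orbit segments in $U\setminus A$.

This includes the Lyapunov-like functions of Tesfazgi et al. (2025), which satisfy $\dot V<0$ off $A$. The neighborhood $U$ may be arbitrarily small.

A compact neighborhood $N$ of $A$ *isolates* $A$ if every complete orbit in $N$ lies in $A$. Given a certificate, every compact neighborhood $N\subset U$ isolates $A$. Indeed, $V$ cannot have a positive maximum on the closure of a complete orbit in $N$, because flowing slightly backward would increase it.

A *limit cycle* is a nonconstant periodic orbit $\gamma$ with a neighborhood containing no other periodic orbit. It is *algebraic* if its Zariski closure has dimension one. It is *exponentially stable* if its nontrivial Floquet multipliers lie in the open unit disc.

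**Analytic networks.** We describe an activation through the differential equation it solves, as in the theory of Noetherian functions (Gabrielov and Khovanskii, 1998).

**Definition 2.2.** An *activation* is a vector-valued function $\sigma$ on an open interval $J$ with $\sigma'=P(\sigma)$ for a polynomial map $P$. An *analytic network* on an open set $U$ is a function
$$V(x)=p(x,u(x)),\qquad u_k(x)=\sigma_k\big(p_k(x,u_1(x),\dots,u_{k-1}(x))\big),\quad k=1,\dots,m,\tag{2}$$
where $p,p_k$ are real polynomials and the argument of each activation $\sigma_k$ stays in its interval $J_k$.

Examples of activations are $e^t$, $\tanh t$, $(\log t,1/t)$, $(\sin t,\cos t)$ and $(t,e^{-t^2},\operatorname{erf}t)$. Thus (2) covers any finite network with Gaussian, sigmoid, softplus, SiLU, GELU or sine units. A DD-RBFN is a composition of layers
$$x\mapsto x+\sum_i w_i\exp\!\big(-\tfrac12(x-c_i)^{\top}\Sigma^{-1}(x-c_i)\big),\tag{3}$$
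with weights small enough to ensure invertibility. Hence $V_b\circ\Phi$ has the form (2) whenever $V_b$ is a polynomial.

**Semialgebraic and definable sets.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We use the following facts from Bochnak et al. (1998).

- First-order formulas in semialgebraic sets define semialgebraic sets.
- A nonempty semialgebraic set $X$ has the dimension of its Zariski closure, and $\dim(\overline X\setminus X)<\dim X$.
- Connected semialgebraic sets are connected by piecewise analytic semialgebraic paths.
- A semialgebraic function $a(y)$ satisfies $R(y,a(y))=0$ for some polynomial $R\ne0$.

*Definable* means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,1]})$. Networks built from Gaussian, tanh, softplus, SiLU, arctan, ReLU or ELU units are definable jointly in their inputs and weights. So are their inverses. The next theorem collects known results (van den Dries, 1988, 1998; van den Dries and Miller, 1994; Wilkie, 1996; van den Dries and Speissegger, 2000; Lion and Speissegger, 2004).

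**Theorem 2.3** (Definable sets).

(a) *Definable sets have finitely many connected components. Definable surjections have definable sections. Definable maps of one variable are analytic outside a finite set.*

(b) *Every definable set has the form $\pi(\{z\in S:s(z)=0\})$, where $\pi$ is a coordinate projection, $S$ is semialgebraic, and each component of $s$ is of the form $\log z_j-z_i$ or $z_j-\arctan z_i$ and is defined on $S$.*

(c) *Hausdorff limits of a uniformly bounded definable family of nonempty compact sets are definable.*

Part (b) is model completeness, with the restricted sine expressed through the arctangent. We will use only that $s$ is analytic and $ds$ has rational coefficients.

## 3 ATTRACTORS CERTIFIED BY ANALYTIC NETWORKS

The differential equation of an activation does not determine its initial value. We show that changing these initial values cannot move an isolated invariant set, and deduce that the set has a description without activations.

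### 3.1 Perturbation of the Activations

A *variant* $\tilde u$ of the gates $u$ in (2) is obtained by replacing each $\sigma_k$ with another solution $\tilde\sigma_k$ of the same equation $\sigma'=P_k(\sigma)$.

**Lemma 3.1.** *Let $N\subset U$ be compact and $\eta>0$. There is $\delta>0$ such that, whenever $x_0\in N$ and $\|v-u(x_0)\|<\delta$, some variant $\tilde u$ is defined near $N$ and satisfies $\tilde u(x_0)=v$ and $\sup_N\|\tilde u-u\|<\eta$.*

*Proof.* Choose compact intervals $I_k\subset J_k$ whose interiors contain the arguments of $\sigma_k$ over $N$. Put $t_k=p_k(x_0,v_1,\dots,v_{k-1})$, and let $\tilde\sigma_k$ be the solution with $\tilde\sigma_k(t_k)=v_k$.

For small $\delta$ we have $t_k\in I_k$, and $v_k-\sigma_k(t_k)\to0$ as $\delta\to0$, uniformly in $x_0$ and $v$. By continuous dependence on initial values, $\tilde\sigma_k$ exists on $I_k$ and tends to $\sigma_k$ uniformly there. Induction on $k$ shows that the perturbed arguments stay in the interior of $I_k$, that $\tilde u_k\to u_k$ uniformly on $N$, and that $\tilde u_k(x_0)=v_k$. ∎

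**Theorem 3.2** (Semialgebraicity). *Let $N$ isolate a compact invariant set $A$ of (1). If an analytic network defined near $N$ vanishes on $A$ and has no zero on $\partial N$, then $A$ is semialgebraic. In particular, every set with an analytic network certificate is semialgebraic.*

*Proof.* Write the network as in (2). Define a derivation $D$ of $\mathbb R[x,v]$ recursively by
$$Dx=f(x),\qquad Dv_k=P_k(v_k)\,Dp_k .$$
The recursion is well defined because $p_k$ involves only $x,v_1,\dots,v_{k-1}$. For every variant $\tilde u$ and every solution $x(t)$ in its domain, the chain rule gives
$$\frac{d^j}{dt^j}\,p\big(x(t),\tilde u(x(t))\big)=(D^jp)\big(x(t),\tilde u(x(t))\big).\tag{4}$$
Let $Z=\{(x,v):D^jp(x,v)=0\text{ for all }j\ge0\}$. This standard construction (see, e.g., Ghorbal and Platzer, 2014) gives an algebraic set by Hilbert's basis theorem. Since $A$ is invariant, (4) shows that $Z$ contains the graph of $u$ over $A$.

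By Lemma 3.1 and compactness of $\partial N$, we can choose $\delta$ so that $\tilde V=p(\cdot,\tilde u(\cdot))$ has no zero on $\partial N$ for any of the resulting variants. Cover the graph of $u$ over $A$ by a finite union $O$ of open balls contained in
$$\{(x,v):x\in\operatorname{int}N,\ \|v-u(x)\|<\delta\}.$$

Let $(x_0,v)\in Z\cap O$, and take the variant with $\tilde u(x_0)=v$. By (4), the analytic function $t\mapsto\tilde V(\varphi_t(x_0))$ has zero Taylor series at $0$. It therefore vanishes for as long as the orbit stays in $N$, in both time directions. So the orbit never reaches $\partial N$. It is thus complete and contained in $N$, which gives $x_0\in A$.

Hence $A$ is the projection of the semialgebraic set $Z\cap O$. ∎

**Note:** The argument extends to non-polynomial dynamics. Suppose that $f$ is a polynomial in $x$ and the first $l$ gates $u_{\le l}$, and define $Dx$ by that polynomial. If $v_{\le l}=u_{\le l}(x_0)$, the variant leaves these gates unchanged. We obtain $A=\{x\in N:(x,u_{\le l}(x))\in S\}$ with $S$ semialgebraic. Thus a certified attractor can be described using only the functions already present in the dynamics.

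### 3.2 Rigidity of Deep Diffeomorphic RBF Networks

The residual form (3) imposes a further restriction, which we derive from the functional version of Schanuel's conjecture.

**Theorem 3.3** (Ax, 1971). *Let $h_1,\dots,h_r$, $r\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

**Theorem 3.4** (Translation rigidity). *Let $V_b$ be a polynomial with compact zero set $B$, and let $\Phi$ be a composition of layers (3) with arbitrary parameters. If $V_b\circ\Phi$ is a certificate for $A$, then $\Phi(x)-x$ is constant on each connected component of $A$.*

*Proof.* By Theorem 3.2, $A$ is semialgebraic. It therefore suffices to prove constancy along an analytic semialgebraic path $x(t)$ in $A$.

Let $g_1(t),\dots,g_m(t)$ be the exponents of all Gaussian units along this path. Modulo constants they generate a free abelian group. Choose integer combinations $h_1,\dots,h_r$ of the $g_k$ that represent a basis, and put $a_j=e^{h_j}$. Each $e^{g_k}$ is a constant multiple of a Laurent monomial in $a=(a_1,\dots,a_r)$. Summing the residuals of all layers gives
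$$\Phi(x(t))=x(t)+\Lambda(a(t)),$$
where $\Lambda$ is a Laurent polynomial with constant coefficients in $\mathbb R^n$. If $r=0$, we are done.

Otherwise, each $h_j$ is a polynomial in $x(t)$ and the $e^{g_k}$, so it is algebraic over $\mathbb R(t,a)$. By Theorem 3.3, the functions $t,a_1,\dots,a_r$ are algebraically independent. Hence the $a_j$ are algebraically independent over $\mathbb R(t,x(t))$.

The identity $V_b(x(t)+\Lambda(a(t)))=0$ therefore holds with $a$ replaced by indeterminates. Consequently $x(t)+\Lambda(\alpha)\in B$ for every $\alpha\in(0,\infty)^r$, and $\Lambda$ is bounded on this orthant. Substitute $\alpha_j=e^{\tau\xi_j}$ with $\xi_1,\dots,\xi_r$ linearly independent over $\mathbb Q$. Distinct monomials then have distinct exponential rates, so letting $\tau\to\pm\infty$ shows that $\Lambda$ is constant. ∎

An exact DD-RBFN certificate thus requires the shape of the attractor to be present in the base function already.

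## 4 LIMIT CYCLES CERTIFIED BY DEFINABLE FUNCTIONS

Theorem 3.2 uses one analytic formula on a neighborhood of the whole attractor. This excludes piecewise activations and limits of networks whose weights diverge. For limit cycles, we now show that an elementary description of a single arc already suffices.

### 4.1 Definable Arcs

We first record that semialgebraic properties extend from an analytic arc to its Zariski closure. A *subarc* is the restriction of an arc to a nonempty open subinterval.

**Lemma 4.1.** *Let $c$ be an analytic arc with Zariski closure $Z$. Then $Z$ is irreducible, and $c$ meets each proper algebraic subset of $Z$ only at isolated parameters. If a semialgebraic set $X\subset Z$ contains a subarc, then the interior of $X$ relative to $Z$ contains a smaller subarc.*

*Proof.* A polynomial vanishes along $c$ either identically or at isolated parameters, which gives the first two claims. The points of $X$ outside its relative interior lie in $\overline{Z\setminus X}\setminus(Z\setminus X)$. This set has dimension less than $\dim Z$, so it lies in a proper algebraic subset of $Z$. ∎

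**Theorem 4.2** (Algebraicity). *If a limit cycle $\gamma$ of (1) contains an infinite definable set, then $\gamma$ is algebraic.*

The proof constructs local first integrals with algebraic derivatives and continues them around the cycle. The use of closed forms such as $dz_j/z_j-dz_i$ goes back to Ax (1971).

*Proof.* Let $Y$ be the Zariski closure of $\gamma$, and suppose that $d=\dim Y\ge2$. If a polynomial vanishes on $\gamma$, so do all its derivatives along $f$. By analyticity, the local flow therefore preserves $Y$.

*Step 1: Lifting an arc.* Write the given set as $\pi(\{z\in S:s(z)=0\})$ using Theorem 2.3(b). By part (a), it contains an arc of $\gamma$. Parametrize a short piece by a coordinate and choose a definable section. After shrinking, this gives an analytic arc $c$ in $S\cap\{s=0\}$ that projects onto an arc of $\gamma$. Let $Z$ be the Zariski closure of $c$. Then $\pi(Z)\subset Y$.

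On some subarc, $c$ is nonsingular in $Z$, its projection is nonsingular in $Y$, and $ds$ and $d\pi$ have constant ranks on $TZ$. These conditions are semialgebraic, because $ds$ is rational. Lemma 4.1 gives a relatively open semialgebraic set $Z'\subset Z$, containing a subarc, on which they hold. We may also require $Z'\subset S$ and $f\circ\pi\ne0$ on $Z'$.

The set $\pi(Z')$ is Zariski dense in $Y$ and so has dimension $d$. Thus $\pi:Z'\to Y$ is a submersion. Below we shrink $Z'$ twice more, each time retaining a subarc.

*Step 2: Comparing two distributions.* For $z\in Z'$, put
$$K_z=\ker\big(ds|_{T_zZ}\big),\qquad E_z=\{\xi\in T_zZ:\pi\xi\in\mathbb Rf(\pi z)\}.$$
By constancy of the rank, $Z'\cap\{s=0\}$ is a manifold with tangent spaces $K_z$. It projects into $\gamma$, so $K_z\subset E_z$ along $c$. This inclusion is a semialgebraic condition. By Lemma 4.1, we may assume that it holds throughout $Z'$.

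Near the projection of a point of $c$, a flow box in $Y$ gives an analytic submersion $h$ to $\mathbb R^{d-1}$ with $\ker dh=\mathbb Rf$. Then $E=\ker d(h\circ\pi)$. Since $K\subset E$, the constant rank theorem gives locally
$$h\circ\pi=G\circ s,$$
where $G$ is analytic on the local image manifold of $s$. Hence $ds(E_z)=\ker dG_{s(z)}$ depends locally only on $s(z)$.

As $s=0$ on $c$, the space $ds(E_z)$ equals a fixed linear subspace $W$ along a subarc. The condition $ds(E_z)=W$ is again semialgebraic, so we may assume that it holds throughout $Z'$.

*Step 3: First integrals.* Let $\ell$ be a linear map with kernel $W$. On $Z'$ we have
$$\ker d(\ell\circ s)=E+K=E.$$
Fix a point of $c$ in $Z'$, with projection $x_0\in\gamma$. The implicit function theorem gives an analytic semialgebraic section $\iota$ of $\pi:Z'\to Y$ near $x_0$. The map $H=\ell\circ s\circ\iota$ is analytic, its differential is semialgebraic, and
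$$\ker dH=\mathbb Rf.\tag{5}$$
In a sufficiently small flow box of $Y$ at $x_0$, the level sets of $H$ are therefore exactly the orbit segments of the box.

Choose $d$ coordinates $y$ of $\mathbb R^n$ that form a chart of $Y$ at $x_0$. Since $dH$ is semialgebraic, there are nonzero polynomials $R_{ij}$ with
$$R_{ij}\big(y,\partial H_i/\partial y_j\big)=0.\tag{6}$$

*Step 4: Continuation around the cycle.* The flow preserves $Y$, so $Y$ is an analytic $d$-manifold near each point $x_t=\varphi_t(x_0)$. Let $H^t$ be the germ of $H\circ\varphi_{-t}$ at $x_t$. By (5), the germs for nearby values of $t$ belong to the same function. They form the analytic continuation of $H$ along $\gamma$.

The relations (6) persist under this continuation. To see this, use any analytic chart to write $\partial H^t_i/\partial y_j$ as a quotient of Jacobian determinants, and clear denominators in (6). The result is an analytic germ whose vanishing does not depend on the chart. It vanishes at $t=0$, and hence for all $t$ by the identity theorem.

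Let $T$ be the period of $\gamma$. The germs $H^{kT}$, $k\in\mathbb Z$, are all based at $x_0$, take the same value there, and satisfy (6). Analytic germs form an integral domain, so each equation (6) has only finitely many roots. Two of the $H^{kT}$ must therefore coincide. Hence, for some $k\ge1$,
$$H\circ\varphi_{kT}=H\quad\text{near }x_0\text{ in }Y.$$
For $x\in Y$ close to $x_0$, this gives $\varphi_{kT}(x)=\varphi_\tau(x)$ with $|\tau|<T/2$. So $x$ is periodic with period at most $(k+1)T$, and its orbit approaches $\gamma$ as $x\to x_0$. Since $d\ge2$, we can take $x\notin\gamma$. This contradicts the isolation of $\gamma$. ∎

**Note:** The explicit non-algebraic cycle of Gasull et al. (2007) is given by a formula containing an unevaluated integral. By Theorem 4.2, no non-algebraic limit cycle, in any dimension, can be written with elementary functions alone.

### 4.2 A Converse Theorem

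For sufficiency, we adapt the classical transverse quadratic construction (see Hauser and Chung, 1994).

**Proposition 4.3.** *Let $\gamma$ be exponentially stable. Let $q$ be an analytic map near $\gamma$ that vanishes on $\gamma$ and has rank $n-1$ there. Then, for some polynomial matrix $M$, the function $V=q^{\top}Mq$ satisfies $V>0$ and $\dot V<0$ near $\gamma$, except on $\gamma$ itself.*

*Proof.* Let $\Psi_t$ be the linearized flow on the normal bundle $\nu_x=\mathbb R^n/\mathbb Rf(x)$, $x\in\gamma$. Choose $\tau$ with $\|\Psi_\tau\|\le\frac12$. The quadratic form
$$Q(e)=\int_0^\tau\|\Psi_te\|^2\,dt$$
is positive definite, and its derivative along $\Psi$ is at most $-\frac34\|e\|^2$.

The map $dq$ is injective on $\nu$, so $Q(e)=(dq\,e)^{\top}M_0(x)(dq\,e)$ for a smooth symmetric matrix $M_0$. Replace $M_0$ by a $C^1$-close polynomial matrix $M$. The resulting form is still positive definite, with negative definite derivative along $\Psi$. Both $V$ and $\dot V$ vanish to second order on $\gamma$, and these two forms are their quadratic parts on $\nu$. The claim follows from Taylor's theorem. ∎

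Taking $q(x)$ to be the displacement from the nearest point of $\gamma$ shows that an analytic certificate always exists. Analyticity itself is therefore no obstacle.

**Theorem 4.4** (Certifiable limit cycles). *For an exponentially stable limit cycle $\gamma$ of (1), the following are equivalent:*

(i) *$\gamma$ is algebraic.*

(ii) *$\gamma$ has a polynomial certificate.*

(iii) *$\gamma$ has an analytic network certificate.*

(iv) *$\gamma$ has a definable certificate.*

*Proof.* Clearly (ii) implies (iii) and (iv). Theorem 3.2 gives (iii)⇒(i), since a semialgebraic curve has a one-dimensional Zariski closure. Theorem 4.2, applied to the zero set of the certificate, gives (iv)⇒(i).

Assume (i), and let $q=(q_1,\dots,q_r)$ generate the ideal of polynomials vanishing on $\gamma$. Then $\dot q=Cq$ for a polynomial matrix $C$. Hence $q(\varphi_t(x))=F(t,x)q(x)$ with $F$ invertible. Differentiating at $x\in\gamma$ shows that $dq$ has constant rank along $\gamma$. This rank is $n-1$, because $\gamma$ contains nonsingular points of its Zariski closure. Proposition 4.3 now gives (ii). ∎

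### 4.3 Approximate Certificates

In practice, one may accept convergence to a thin tube around the cycle. Fix a compact semialgebraic neighborhood $N$ of $\gamma$. A continuous function $V$ on $N$ *certifies accuracy $\varepsilon$* if, for some $c$, it strictly decreases along orbit segments in $\{V>c\}$ and the set $\{V\le c\}$ lies within distance $\varepsilon$ of $\gamma$.

**Theorem 4.5** (Error floor). *Let $\gamma$ be a non-algebraic limit cycle, and let $(V_\theta)_{\theta\in\Theta}$ be a definable family of continuous functions on $N$. There is $\varepsilon_0>0$ such that every nonempty level or sublevel set of every $V_\theta$ has Hausdorff distance greater than $\varepsilon_0$ from $\gamma$. In particular, no $V_\theta$ certifies accuracy $\varepsilon_0$.*

*Proof.* Otherwise $\gamma$ is a Hausdorff limit of a definable family. It is then definable by Theorem 2.3(c), contrary to Theorem 4.2.

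If $V_\theta$ certifies accuracy $\varepsilon$ at level $c$, its maximum on $\gamma$ is at most $c$, since otherwise flowing backward would increase it. Thus $\gamma\subset\{V_\theta\le c\}$, and the two sets have Hausdorff distance at most $\varepsilon$. ∎

**Note:** The set $\Theta$ need not be bounded. For example, one floor applies to all DD-RBFNs with at most $m$ neurons, all bandwidths, and all base polynomials of a given degree. The restriction on the sine is needed for the Hausdorff bound, because fixed architectures with unrestricted $\sin$ and $\arcsin$ approximate every continuous function (Yarotsky, 2021).

## 5 APPLICATIONS

### 5.1 Attractor Landscapes

**Generic systems.** Jaoui (2023) proves that (1) is strongly minimal if its dimension and degree are at least two and its coefficients are algebraically independent over $\mathbb Q$. In particular, every proper invariant algebraic subset of $\mathbb C^n$ is then finite.

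**Corollary 5.1.** *Fix a dimension and a degree, both at least two. For almost every $f$, analytic networks certify only finite sets of equilibria, and no limit cycle has a definable certificate.*

*Proof.* Almost every coefficient vector is algebraically independent. A set $A$ certified by an analytic network is semialgebraic by Theorem 3.2. It has empty interior, since otherwise $V$ would vanish on a whole component of $U$, which would then be open and compact. The complex Zariski closure of $A$ is therefore proper and invariant, and hence finite. The second claim follows in the same way from Theorem 4.2. ∎

**Van der Pol oscillator.** For $\mu>0$, the attracting cycle of $\ddot x-\mu(1-x^2)\dot x+x=0$ is not algebraic (Odani, 1995). It has no certificate in either of our classes, and Theorem 4.5 applies. The failure cannot be confined to a null set of states.

**Corollary 5.2.** *Let $\gamma$ be an asymptotically stable, non-algebraic planar limit cycle. Let $V$ be an analytic network or a definable $C^1$ function near $\gamma$. Then $\{\dot V\ge0\}$ has positive area in every neighborhood of $\gamma$.*

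*Proof.* Suppose that $\dot V<0$ almost everywhere on a neighborhood $U$, which we may take to be forward invariant and inside the basin of $\gamma$. By continuity, $\dot V\le0$ on $U$. So $V$ is constant on $\gamma$, say zero, and $V\ge0$ on $U$.

If $V(x)=0$ for some $x\in U\setminus\gamma$, then $V$ vanishes on the forward orbit of $x$. This orbit meets a transversal segment in infinitely many points accumulating at $\gamma$. By analyticity or Theorem 2.3(a), $V$ vanishes on a subsegment. It then vanishes on the open set swept out by the forward flow, which contradicts the assumption.

Thus $\gamma$ is the zero set of $V$ in $U$. Every compact neighborhood of $\gamma$ in its basin isolates it, so Theorem 3.2 or Theorem 4.2 makes $\gamma$ algebraic. This is a contradiction. ∎

**Circular base function.** For the simplest planar base function, we can determine exactly which cycles a DD-RBFN certifies.

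**Proposition 5.3.** *Let $n=2$ and $V_b(x)=(\|x\|^2-1)^2$. An exponentially stable limit cycle has a certificate $V_b\circ\Phi$, with $\Phi$ a DD-RBFN, if and only if it is a circle of radius one.*

*Proof.* Necessity follows from Theorem 3.4. For sufficiency, put $q_c(x)=\|x-c\|^2-1$ and $e_\theta=(\cos\theta,\sin\theta)$. The single-neuron layer $\phi(x)=x+b\exp(-q_c(x)/(2\varsigma^2))$ satisfies
$$q_{c+b}\circ\phi=\big(1-\varsigma^{-2}\,b^{\top}e_\theta\big)\,q_c+O(q_c^2),\tag{7}$$
where $\theta$ is the polar angle about $c$.

Let $\gamma=\{q_{c_0}=0\}$. Compose such layers, centering each at the center of the current image of $\gamma$, so that the final center is $0$. Then $V_b\circ\Phi=\lambda(\theta)^2q_{c_0}^2+O(q_{c_0}^3)$, where $\lambda$ is the product of the factors in (7). Write $\dot q_{c_0}=kq_{c_0}$. It suffices to arrange that $\lambda>0$ and
$$k+\dot\theta\,(\log\lambda)'<0\quad\text{on }\gamma.\tag{8}$$

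The time average of $k$ on $\gamma$ is negative by exponential stability. Hence $k+\dot\theta\psi'<0$ for some smooth periodic $\psi$, which we may take to be a trigonometric polynomial. With $\rho=3-\sqrt8$, we have
$$\kappa(\theta):=\log\big(1+\tfrac13\cos\theta\big)=\text{const}-2\sum_{j\ge1}\frac{(-\rho)^j}{j}\cos j\theta .$$
No nonconstant Fourier mode is missing, so there is a trigonometric polynomial $\xi$ with $-\int_0^{2\pi}\kappa''(\theta-\vartheta)\xi(\vartheta)\,d\vartheta=\psi'(\theta)$.

Take $L$ layers with $\varsigma=1$ and $b_j=-\frac13e_{\theta_j}$, where $\vartheta_j=2\pi j/L$ and $\theta_j=\vartheta_j+2\pi\xi(\vartheta_j)/L$. Their contribution to $(\log\lambda)'$ is
$$\sum_j\kappa'(\theta-\vartheta_j)-\frac{2\pi}{L}\sum_j\kappa''(\theta-\vartheta_j)\xi(\vartheta_j)+O(1/L).$$
The first term tends to zero by the exponential decay of the Fourier coefficients, and the second tends to $\psi'$, both uniformly. So (8) holds for large $L$.

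One last layer moves the center to $0$. Its factor in (7) tends to $1$ in $C^1$ as $\varsigma\to\infty$, so (8) is preserved for large $\varsigma$. All layers then obey the weight bound of Tesfazgi et al. (2025), which here limits each component of $w=be^{1/(2\varsigma^2)}$ to less than $\sqrt e\,\varsigma/2$ in absolute value. ∎

### 5.2 Comparison of Diffeomorphism Models

A neural ODE (NODE) defines $\Phi$ as the exact flow of a vector field, so it need not have a closed form. This allows it to certify cycles that the other models cannot.

**Proposition 5.4.** *With $q=x_1^2+x_2^2-1$, the system*
$$\dot x_1=-x_2-qx_1,\qquad\dot x_2=x_1-qx_2,\qquad\dot x_3=1-(2+x_1)x_3\tag{9}$$
*has a non-algebraic, exponentially stable limit cycle. This cycle has a certificate $V_b\circ\Phi$, where $V_b$ is a polynomial and $\Phi$ is a flow map of a quadratic vector field.*

*Proof.* Let $g_\beta=(-x_2,\;x_1,\;\beta-(2+x_1)x_3)$. Its time-$2\pi$ map fixes $(x_1,x_2)$ and sends $x_3$ to $e^{-4\pi}x_3+\beta b(x_1,x_2)$, with $b$ analytic and independent of $\beta$.

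Put $h=b/(1-e^{-4\pi})$. The graph of $h$ is the fixed set of this map for $\beta=1$, so it is invariant under $g_1$. In polar coordinates $(r,\theta)$, this means
$$\partial_\theta h=1-(2+x_1)h.\tag{10}$$
With $w=x_3-h$, system (9) gives
$$\dot q=-2(1+q)q,\qquad\dot w=-(2+x_1)w+q\,r\partial_rh .$$
Thus $\gamma=\{q=w=0\}$ is an exponentially stable limit cycle, and $Cq^2+e^{8\pi}w^2$ is a certificate for large $C$. For $\beta=(1-e^{-4\pi})^{-1}$, the time-$2\pi$ map of $-g_\beta$ is $\Phi(x)=(x_1,x_2,e^{4\pi}w)$. The certificate is therefore $V_b\circ\Phi$ with $V_b=Cq^2+x_3^2$.

On $r=1$, the function $h$ is a periodic solution of the linear equation (10), whose coefficients are entire in $\theta$. So $h$ is holomorphic in $e^{i\theta}\in\mathbb C\setminus\{0\}$. If $\gamma$ were algebraic, $h$ would be algebraic in $e^{i\theta}$, and hence a Laurent polynomial. It would then be a nonzero real trigonometric polynomial, of some degree $m\ge0$. But $h\cos\theta$ has degree $m+1$, whereas $1-2h-h'$ has degree at most $m$. This contradicts (10). ∎

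Table 1 summarizes the comparison.

**Table 1:** Limit cycles of polynomial systems that can be certified exactly.

| Model | Certifiable cycles | Result |
|---|---|---|
| DD-RBFN with a polynomial base whose zero set $B$ is compact | Only translates of curves in $B$ | Theorem 3.4 |
| Analytic or definable MLPs, coupling layers and invertible ResNets, with a base in the same class | Only algebraic cycles | Theorems 3.2 and 4.2 |
| Polynomials | All exponentially stable algebraic cycles | Theorem 4.4 |
| NODE with a polynomial base | Some non-algebraic cycles | Proposition 5.4 |

## 6 Conclusion

Near an exponentially stable limit cycle of a polynomial system, closed-form networks provide an exact certificate precisely when polynomials do. For the Van der Pol oscillator, and for the cycles of almost every polynomial system, a verified certificate of this kind must therefore target a tube around the cycle. With definable activations, the network must grow without bound as the tube shrinks. Our error floor is not effective, and the required rate of growth remains open. So does the description of the cycles that neural ODEs can certify.
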